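# The Control Effort of Polytopic Barrier Functions for Differential Inclusions Tangent to a Smooth Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the control effort needed to avoid a smooth obstacle with a control barrier function that is the minimum of $N$ affine functions. The obstacle is a convex body in $\mathbb R^n$ with positively curved boundary, and the input has relative degree one. The uncertain drift is the convex hull of finitely many homogeneous vector fields tangent to the boundary, so a smooth barrier needs no effort. Under a balance condition and a Lie bracket rank condition, the least peak effort of a continuous law enforcing an $N$-piece barrier has exact order $N^{-1/Q}$. Each tangent direction that first appears among the brackets of length $w$ contributes $w/(2w-1)$ to $Q$. The lower bound holds for every placement of the facets, and a minimum-norm quadratic program attains it. The same exponent gives the number of facets of polyhedral Lyapunov functions for weakly damped, bracket-generating switched rotations. For a pair of rotations of $\mathbb R^4$ with damping $\gamma$, this number has order $\gamma^{-8/3}$.

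## I. Introduction

A control barrier function (CBF) reduces safety to an inequality on the input near the boundary of a set. In obstacle avoidance, that set is often the exterior of a polytope, and the barrier is then nonsmooth [2], [3]. Ghanbarpour, Isaly, Sanfelice, and Dixon [1] show that, for differential inclusions, a strictly feasible nonsmooth CBF yields a continuous safe law. They obtain an optimal such law by minimizing a cost over a continuous map $\widetilde{\mathcal U}$ of safe inputs. Their worked example uses a minimum of affine functions as the barrier and the cost $\frac12|u|^2$. When the polytope encloses the true obstacle, both its facets and the map $\widetilde{\mathcal U}$ are design choices. We ask how far these choices can lower the cost.

The closest earlier work concerns polyhedral Lyapunov functions. These exist for all asymptotically stable linear differential inclusions [4], [5]; see [6] for a survey of polyhedral methods. For discrete-time switched systems, their number of pieces cannot be bounded in terms of the dimension and the number of modes [7]. In continuous time, gridding the sphere at accuracy $\gamma$ takes of order $\gamma^{-(n-1)}$ points. Guglielmi, Laglia, and Protasov [8] point out this obstacle and propose an adaptive algorithm whose error is linear in the time step. Approximation of a convex body in Hausdorff distance needs only of order $\gamma^{-(n-1)/2}$ facets [9], [10], but it controls the normals only to order $\gamma^{1/2}$. We are not aware of earlier matching bounds between these two exponents, or of a link between the number of facets and Lie brackets.

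We consider the inclusion
$$
\dot x\in F(x,u):=\operatorname{co}\{f_1(x),\dots,f_k(x)\}+G(x)u,\qquad (x,u)\in\mathbb R^n\times\mathbb R^m, \tag{1}
$$
whose modes $f_i$ are tangent to the boundary of the obstacle. The zero input is safe, so all of the effort is caused by the polytope. Let $n_w$ be the largest dimension spanned at a boundary point by the brackets of length at most $w$, let $n_0=0$, and suppose that $n_s=n-1$. The relevant exponent is
$$
Q:=\sum_{w=1}^{s}(n_w-n_{w-1})\,\frac{w}{2w-1}. \tag{2}
$$

**Contributions.** Under the assumptions of Section III, we prove the following.

1. Theorem 1 shows that every continuous law enforcing an $N$-piece barrier has effort at least $cN^{-1/Q}$, even on average over the boundary. This holds whatever cost or map $\widetilde{\mathcal U}$ is used.
2. Theorem 2 constructs a barrier and a polyhedral map $\widetilde{\mathcal U}$ whose minimum-norm law has effort at most $CN^{-1/Q}$. This improves on the rate $N^{-1/(n-1)}$ of a uniform grid whenever $n_1<n-1$. The ranks of the brackets may vary from point to point.
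3. Corollary 1 gives the sharp worst-case exponent for any fixed number, at least two, of disturbance channels. It equals $n/2+O(n/\log n)$. Corollary 2 gives the sharp facet count of polyhedral Lyapunov functions for weakly damped, bracket-generating rotations.

Two classical ideas enter the proofs. The lower bound transfers regularity along commutators of flows, as Hörmander did in [11]. The upper bound uses the scaling charts of Nagel, Stein, and Wainger [12], in the form given in [13], [14].

Section II recalls definitions, and Section III states the problem. Section IV proves the lower bound. Section V places the facets, and Section VI builds the optimal law and gives examples. The quoted results are stated in the Appendix.

**Notation.** We take $n\ge2$ and set $d:=n-1$. On a compact hypersurface $M\subset\mathbb R^n$, $\operatorname{dist}$ is the geodesic distance and $\nabla_M$ is the tangential gradient, viewed as a vector in $\mathbb R^n$. The $j$-dimensional Hausdorff measure is $\mathcal H^j$. Integrals over $M$ use $\mathcal H^d$, and $\|\cdot\|_\Omega$ is the $L^1$ norm on $\Omega\subset M$. For a vector field $Y$, $e^{tY}$ is its flow and $L_Y$ is differentiation along it. Positive constants $c,C$ may change from line to line. They never depend on the barrier, the control law, $N$, or the small parameter $\gamma$.

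## II. Preliminaries

### A. Brackets and Scales

Let $f_1,\dots,f_k$ be smooth vector fields on $M$. These are the *brackets of length one*. If $Y$ and $Y'$ are brackets of lengths $v$ and $v'$, then $[Y,Y']$ is a bracket of length $v+v'$. Let $\Delta_w(x)\subset T_xM$ be the span at $x$ of the brackets of length at most $w$.

**Definition 1** (Profile). A *profile* is a sequence of integers $0=n_0\le n_1\le\dots\le n_s=d$. Its *exponent* is the number $Q$ in (2).

For $\gamma\in(0,1)$ and $1\le w\le s$, put
$$
r_w:=\gamma^{1/(2w-1)},\qquad \ell_w:=r_w^{\,w}.
$$
Both sequences increase with $w$, and $\ell_w/\ell_{w+1}\to0$ as $\gamma\to0$. Moreover,
$$
\ell_w^2=\gamma r_w,\qquad \gamma\le\ell_w\le\gamma^{1/2},\qquad \prod_{w=1}^s\ell_w^{\,n_w-n_{w-1}}=\gamma^Q. \tag{3}
$$

### B. Differential Inclusions and Safety

We use the notions of [1]. Given a law $\kappa:\mathbb R^n\to\mathbb R^m$, a *solution* is a locally absolutely continuous arc that satisfies $\dot x\in F(x,\kappa(x))$ almost everywhere. A set is *forward pre-invariant* if no solution starting in it leaves it.

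Let $X_o$ be the initial set and $X_u$ the unsafe set. A function $B$ is a *barrier function candidate* if $B\le0$ on $X_o$ and $B>0$ on $X_u$. We say that $\kappa$ *enforces* $B$ if it makes $K:=\{B\le0\}$ forward pre-invariant. The closed loop is then safe.

For locally Lipschitz $B$ with Clarke generalized gradient $\partial_CB$, let
$$
g(x,u):=\sup\{\langle\zeta,\eta\rangle:\zeta\in\partial_CB(x),\ \eta\in F(x,u)\}.
$$
We call $B$ a *strictly feasible CBF* if $\inf_u g(x,u)<0$ at all points outside $\operatorname{int}K$ in some neighborhood of $\partial K$. This is the feasibility hypothesis of [1, Theorems 1 and 2]. The laws produced by those theorems enforce $B$.

## III. Polytopic CBFs and Their Effort

**Assumption 1.** The function $q$ is the gauge of a convex body with the origin in its interior. The boundary $M:=\{q=1\}$ is smooth and has positive principal curvatures. The unsafe and initial sets are $X_u=\{q<1\}$ and $X_o=\{q\ge2\}$.

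The outer unit normal $\nu$ is then a diffeomorphism from $M$ onto the unit sphere, and
$$
1-\langle\nabla q(b),x\rangle\ge c|x-b|^2\qquad\forall x,b\in M. \tag{4}
$$
By homogeneity, $\langle\nabla q(b),b\rangle=1$ and $\nabla^2q(b)\,b=0$ on $M$.

**Assumption 2.** Each $f_i$ is positively homogeneous of degree one, smooth away from the origin, and tangent to $M$. The map $G$ is continuous, and $G^\top\nabla q\ne0$ on $M$.

Fix a profile. The lower bound uses the next two assumptions.

**Assumption 3** (Balance). There are smooth positive functions $\theta_i$ on $M$ such that $\sum_i\theta_if_i$ is divergence free on $M$.

**Assumption 4.** There is $x_0\in M$ with $\dim\Delta_w(x_0)\ge n_w$ for $1\le w\le s$.

The upper bound uses the following assumption instead.

**Assumption 5.** For each $x\in M$, $\dim\Delta_w(x)\le n_w$ for $1\le w\le s$.

**Remark 1.** Assumption 3 holds if the modes come in opposite pairs. It also holds for all linear modes tangent to $M$. Their flows preserve the obstacle, hence volume, and hence the cone measure $\langle\nu(x),x\rangle\,d\mathcal H^d$ on $M$.

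For linear modes, each $\dim\Delta_w$ attains its maximum on an open dense set. Therefore, if the brackets span $T_xM$ at one point, Assumptions 3–5 all hold with $n_w=\max_x\dim\Delta_w(x)$.

A barrier function candidate is positive at the origin. If it is a minimum of affine functions, we may divide each of them by its value at the origin without changing $K$. This gives the following normal form.

**Definition 2** (Polytopic barrier). A *polytopic barrier with $N$ pieces* is a function $B=1-p$, where
$$
p(x)=\max_{1\le j\le N}\langle a_j,x\rangle,\qquad \tfrac12q\le p\le q, \tag{5}
$$
and the $a_j$ are distinct. A vector $a_j$ is *active* at $x$ if it attains the maximum.

The inequalities in (5) say exactly that $B$ is a barrier function candidate. They imply $|a_j|\le C$. Write $\phi:=p|_M$. At almost every $x\in M$ there is a single active vector $a$, and then $L_Y\phi(x)=\langle a,Y(x)\rangle$ for every tangent field $Y$.

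**Definition 3** (Effort). The number $\mathcal E(N)$ is the infimum of $\sup_x|\kappa(x)|$ over all continuous laws $\kappa$ that enforce some polytopic barrier with at most $N$ pieces.

By comparison, $\kappa=0$ enforces the barrier $1-q$.

## IV. A Lower Bound on the Effort

A small input forces $\phi$ to have small derivatives along the modes. The next lemma uses convexity to pass this information to their brackets.

**Lemma 1.** Suppose Assumptions 1 and 2 hold. Let $Y$ be a bracket of length $w$, and let $\Omega,\Omega'\subset M$ be open with $\operatorname{cl}\Omega\subset\Omega'$. There are $C,r_0>0$ such that, if $p$ satisfies (5) and $\sum_i\|L_{f_i}\phi\|_M\le\gamma$, then
$$
\|L_Y\phi\|_\Omega\le C\big(\gamma r^{1-w}+r^w+r\|\nabla_M\phi\|_{\Omega'}\big)\qquad\forall r\in(0,r_0].
$$

*Proof.* If $a$ is the only active vector at $x$, then
$$
\phi(e^{\pm tY}x)\ge\langle a,e^{\pm tY}x\rangle\ge\phi(x)\pm tL_Y\phi(x)-Ct^2 .
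$$
Taking $t=r^w$ gives, almost everywhere,
$$
r^w|L_Y\phi|\le\sum_\pm|\phi\circ e^{\pm r^wY}-\phi|+Cr^{2w}. \tag{6}
$$

Let $\Psi_r^\pm$ be the maps of Lemma A.1. Integration along the flow of $f_i$ gives $\|\phi\circ e^{\pm rf_i}-\phi\|_M\le Cr\gamma$. Each $\Psi_r^\pm$ is a composition of a fixed number of such flows, whose Jacobians are close to one. A telescoping sum therefore gives
$$
\|\phi\circ\Psi_r^\pm-\phi\|_M\le Cr\gamma. \tag{7}
$$

Let $\pi(x):=x/q(x)$ and, for $t\in[0,1]$, let
$$
\Theta_t:=\pi\circ\big((1-t)\Psi_r^\pm+te^{\pm r^wY}\big).
$$
These maps are within $O(r)$ of the identity in $C^1$. For small $r$, they are diffeomorphisms of $M$ with Jacobian at least $1/2$, and they send $\Omega$ into $\Omega'$. By Lemma A.1, $|\partial_t\Theta_t|\le Cr^{w+1}$. Integrating in $t$ and changing variables, we obtain
$$
\|\phi\circ e^{\pm r^wY}-\phi\circ\Psi_r^\pm\|_\Omega\le Cr^{w+1}\|\nabla_M\phi\|_{\Omega'}. \tag{8}
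$$
Now integrate (6) over $\Omega$, insert (7) and (8), and divide by $r^w$. ∎

**Lemma 2.** Suppose Assumptions 1, 2, and 4 hold. There is $c>0$ such that every $p$ as in (5) satisfies
$$
\sum_i\|L_{f_i}\phi\|_M\ge cN^{-1/Q}.
$$

*Proof.* It suffices to show that, for all sufficiently small $\gamma>0$, the inequality $\sum_i\|L_{f_i}\phi\|_M\le\gamma$ implies $N\ge c\gamma^{-Q}$.

By Assumption 4, there are brackets $Y_1,\dots,Y_d$ that form a basis at $x_0$ and whose lengths satisfy $w_l\le w$ whenever $l\le n_w$. By (3), $\prod_l\ell_{w_l}\le\gamma^Q$. Choose open neighborhoods $\Omega_0,\dots,\Omega_{s+1}$ of $x_0$ such that $\operatorname{cl}\Omega_j\subset\Omega_{j+1}$ and the $Y_l$ form a basis throughout $\operatorname{cl}\Omega_{s+1}$.

Put $I_j:=\|\nabla_M\phi\|_{\Omega_j}$. Lemma 1 with $r=r_{w_l}$ gives
$$
\|L_{Y_l}\phi\|_{\Omega_j}\le C\ell_{w_l}+Cr_{w_l}I_{j+1}. \tag{9}
$$
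Summing over $l$, we get $I_j\le C\ell_s+Cr_sI_{j+1}$. Since $I_{s+1}\le C$, applying this $s$ times yields
$$
I_1\le C\ell_s+Cr_s^{\,s}\le C\gamma^{1/2}.
$$
Also, $r_w\gamma^{1/2}=r_w^{\,w+1/2}\le\ell_w$. Hence (9) gives $\|L_{Y_l}\phi\|_{\Omega_0}\le C\ell_{w_l}$. By Markov's inequality, there is a set $O\subset\Omega_0$ of at least half the measure of $\Omega_0$ on which the active vector is unique and
$$
|L_{Y_l}\phi|\le C\ell_{w_l},\qquad l=1,\dots,d. \tag{10}
$$

Let $O_j$ be the part of $O$ where $a_j$ is active, and suppose that it is nonempty. We bound its measure. Let $b\in M$ be the point with $\nu(b)=a_j/|a_j|$.

For $x\in O_j$, (10) shows that the tangential component of $a_j$ at $x$ is $O(\gamma^{1/2})$. Thus $a_j=\lambda\nu(x)+O(\gamma^{1/2})$, and $\langle a_j,x\rangle\ge1/2$ gives $\lambda\ge c$. It follows that
$$
|\nu(x)-\nu(b)|+|x-b|\le C\gamma^{1/2}.
$$
In particular, $b\in\Omega_1$. Since $Y_l$ is tangent to $M$,
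$$
\langle\nu(b),Y_l(x)\rangle+\langle\nu(x),Y_l(b)\rangle=\langle\nu(b)-\nu(x),\,Y_l(x)-Y_l(b)\rangle=O(\gamma).
$$
The first term equals $L_{Y_l}\phi(x)/|a_j|$. By (10) and (3),
$$
|\langle\nu(x),Y_l(b)\rangle|\le C\ell_{w_l},\qquad l=1,\dots,d.
$$

So $\nu(O_j)$ lies in a small cap around $\nu(b)$, and its orthogonal projection onto $T_bM$ lies in a parallelepiped of volume at most $C\prod_l\ell_{w_l}$. As $\nu$ is a diffeomorphism, $\mathcal H^d(O_j)\le C\gamma^Q$. The sets $O_j$ cover $O$, and therefore $N\ge c\gamma^{-Q}$. ∎

**Theorem 1.** Consider (1) under Assumptions 1–4. There is $c>0$ such that every continuous law $\kappa$ enforcing a polytopic barrier $1-p$ with $N$ pieces satisfies
$$
\int_M\big|\kappa\big(x/p(x)\big)\big|\,d\mathcal H^d(x)\ge cN^{-1/Q}.
$$
In particular, $\mathcal E(N)\ge cN^{-1/Q}$ for a possibly smaller $c$.

*Proof.* Let $x\in M$ have a single active vector $a$, and put $y:=x/p(x)\in\partial K$. Near $y$, the set $K$ coincides with the half-space $\{\langle a,\cdot\rangle\ge1\}$. By Peano's theorem, the continuous field $f_i+G\kappa$ has a $C^1$ integral curve starting at $y$. This curve is a closed-loop solution, so it stays in $K$. Hence
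$$
\langle a,f_i(y)+G(y)\kappa(y)\rangle\ge0 .
$$
By homogeneity of $f_i$, the negative part of $L_{f_i}\phi$ satisfies $(L_{f_i}\phi)^-(x)\le C|\kappa(y)|$.

Since $\phi$ is Lipschitz, Assumption 3 and the divergence theorem give $\sum_i\int_M\theta_iL_{f_i}\phi=0$. Therefore,
$$
\sum_i\int_M\theta_i|L_{f_i}\phi|=2\sum_i\int_M\theta_i(L_{f_i}\phi)^-\le C\int_M|\kappa(x/p(x))|.
$$
Lemma 2 completes the proof. ∎

## V. Placing the Facets

Throughout this section, Assumptions 1, 2, and 5 hold. Each facet will be a tangent hyperplane of $M$, moved outward by a small offset. We choose the points of tangency in $s$ stages, from the longest brackets to the shortest. Stage $w$ replaces submanifolds of dimension $n_w$ by patches of dimension $n_{w-1}$, at spacing of order $\ell_w$. The offsets keep the active points of tangency away from the edges of the patches.

We first describe the geometry used at stage $w$. Let $E_1,\dots,E_n$ be the tangential projections of the coordinate vectors of $\mathbb R^n$. Let $\mathcal Z_w$ be the list consisting of

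- the fields $r_w^{\,v}Y$, where $Y$ is a bracket of length $v\le w$, and
- the fields $\ell_wE_1,\dots,\ell_wE_n$.

The *degree* of a member is the power of $r_w$ that it carries. Let $\delta_w(x,y)$ be the infimum of the times needed to join $x$ to $y$ by a curve with velocity $\sum_j\alpha_jZ_j$, where the $Z_j$ are the members of $\mathcal Z_w$ and $|\alpha|\le1$. This is a Riemannian distance on $M$, and $\mathcal B_w(o,\rho)$ denotes its open balls. From the definition,
$$
\delta_w\le\operatorname{dist}/\ell_w,\qquad\delta_v\le\delta_w\quad\text{for }v\ge w. \tag{11}
$$

**Lemma 3.** There are $\rho_*,C>0$ with the following property. For each $\gamma\in(0,1)$, $1\le w\le s$, and $o\in M$, there is a $C^2$ map $\xi:\mathcal B_w(o,\rho_*)\to\mathbb R^d$ with $\xi(o)=0$ such that the $d\times n$ matrix $J$ with rows $\ell_w\nabla_M\xi^l$ satisfies:

(a) $C^{-1}\delta_w(x,y)\le|\xi(x)-\xi(y)|\le C\delta_w(x,y)$;

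(b) $|J|\le C$, $\ |J(x)-J(y)|\le C\delta_w(x,y)$, and $|Jf_i|\le C\ell_w/r_w$;

(c) $|J(o)y|\ge|y|/C$ for all $y$ in a subspace of $T_oM$ of dimension at least $d-n_{w-1}$.

*Proof.* Take two members of $\mathcal Z_w$ whose degrees sum to $t$. If $t\le w$, their commutator is again a member. If $t>w$, it has the form $r_w^{\,t}V$ for a fixed smooth tangent field $V$, and
$$
r_w^{\,t}V=\sum_l\big(r_w^{\,t-w}V_l\big)\,\ell_wE_l .
$$
Thus Theorem A.2 applies with constants independent of $\gamma$ and $o$. Let $\Phi$ be the resulting chart, and put $\xi:=\Phi^{-1}$.

The curves that define $\delta_w$ have bounded speed in this chart. Hence, for a small constant $\rho_*$, the ball $\mathcal B_w(o,3\rho_*)$ lies in the image of $\Phi$, and the upper bound in (a) holds. Conversely, the pullbacks of $Z_1,\dots,Z_d$ form a uniformly nondegenerate frame. A segment in the chart can therefore be traversed in time at most $C$ times its length, which gives the lower bound.

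The columns of $J$ are $(\Phi^*(\ell_wE_l))\circ\xi$, and $Jf_i=(\ell_w/r_w)\,(\Phi^*(r_wf_i))\circ\xi$. This gives (b).

The vectors $Z_1(o),\dots,Z_d(o)$ are independent. By Assumption 5, at most $n_{w-1}$ of them have degree less than $w$. If $y=\sum_j\alpha_jZ_j(o)$ is a combination of the others, then $|y|\le C\ell_w|\alpha|$ and $|J(o)y|\ge\ell_w|\alpha|/C$. This gives (c). ∎

The next lemma is the main step. It provides one finite weighted sample of $M$ on which minimization of any function bounded in $C^2$ returns a point that is nearly stationary along the modes.

**Lemma 4.** Let $H>0$. There is $C>0$ such that, for all sufficiently small $\gamma$, there is a nonempty family of at most $C\gamma^{-Q}$ pairs $(b_j,t_j)\in M\times[0,\infty)$ with the following property. If $\|h\|_{C^2(M)}\le H$ and $j$ minimizes $h(b_j)+t_j$, then
$$
h(b_j)+t_j\le\min_Mh+C\gamma,\qquad|L_{f_i}h(b_j)|\le C\gamma\quad\forall i. \tag{12}
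$$

*Proof.* We use a small constant $\varepsilon\in(0,1)$, which is fixed before $\gamma$. Until the last paragraph of the proof, the constants $c,C$ do not depend on $\varepsilon$. For convenience, set $\ell_0:=0$ and $\ell_{s+1}:=1$.

*Step 1: Patches.* We construct finite families of *patches* of levels $w=s,\dots,0$. For each $v$ with $w<v\le s$, a patch of level $w$ carries

- a center $o_v$, with the maps $\xi_v,J_v$ of Lemma 3 at level $v$,
- a matrix $P_v$ with $n_v-n_{v-1}$ orthonormal rows, and
- a vector $c_v$ with $|c_v|\le\varepsilon$.

With radii $\rho_v\in(0,\rho_*)$ chosen below, these data define
$$
W:=\bigcap_{v>w}\mathcal B_v(o_v,\rho_v),\qquad z_v:=\ell_v(P_v\xi_v-c_v),\qquad z:=(z_v)_{v>w},
$$
$$
\Gamma:=\{b\in W:z(b)=0\},\qquad T:=\sum_{v>w}\ell_v^2|\xi_v|^2 .
$$
The differential $Dz$ has blocks $P_vJ_v$. We maintain the property
$$
|Dz(b)^\top\lambda|\ge\sigma_w|\lambda|\qquad\forall b\in W,\ \forall\lambda, \tag{13}
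$$
for a constant $\sigma_w>0$. Thus $\Gamma$ is a submanifold of dimension $n_w$. At level $s$ there is one patch, with $\Gamma=W=M$, $T=0$, and $\sigma_s=1$.

Given a patch of level $w\ge1$, choose a maximal $\varepsilon$-separated subset of $\Gamma$ for the distance $\delta_w$. This subset is finite, and each of its points $o$ is the center $o_w$ of one child patch.

The space $T_o\Gamma$ meets the subspace of Lemma 3(c) in dimension at least $n_w-n_{w-1}$. Choose a subspace $V$ of the intersection with exactly this dimension. Let the rows of $P_w$ be an orthonormal basis of $J_w(o)V$.

The matrix $Dz(o)$ has a bounded right inverse and vanishes on $V$, while $P_wJ_w(o)|_V$ has a bounded inverse. The matrix obtained by appending $P_wJ_w(o)$ to $Dz(o)$ therefore has a bounded right inverse. Its smallest singular value is at least a positive constant, which we call $2\sigma_{w-1}$.

By Lemma 3(b) and (11), the enlarged matrix differs from its value at $o$ by at most $C\rho_w$ on $W\cap\mathcal B_w(o,\rho_w)$. We fix $\rho_w$ so small that (13) holds for the child. The constants $\sigma_w$ and $\rho_w$ depend on neither $\varepsilon$ nor $\gamma$. If $n_w=n_{w-1}$, no equation is added.

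*Step 2: Counting.* It remains to choose $c_w$. The differential of $P_w\xi_w$ has norm at most $C/\ell_w$. By the coarea formula, we can choose $c_w$ with $|c_w|\le\varepsilon$ so that the child $\Gamma'$ satisfies
$$
\mathcal H^{n_{w-1}}(\Gamma')\le C(\varepsilon\ell_w)^{-(n_w-n_{w-1})}\,\mathcal H^{n_w}\big(\Gamma\cap\mathcal B_w(o,\rho_w)\big).
$$
A point $y$ belongs to at most $C\varepsilon^{-d}$ of the balls $\mathcal B_w(o,\rho_w)$ attached to one parent. Indeed, in the chart of Lemma 3 centered at $y$, their centers form a bounded $\varepsilon/C$-separated set.

Sum over the children, iterate over the levels, and use (3). The patches of level $0$ then contain at most $C_\varepsilon\gamma^{-Q}$ points in total, counted with multiplicity. Our family consists of the pairs $(b,T(b))$ given by these points. It does not depend on $h$.

*Step 3: Two facts about a patch of level $w$.* First, suppose that the closed geodesic ball of radius $|z(y)|/\sigma_w$ about a point $y$ lies in $W$. Then
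$$
\text{there is }b'\in\Gamma\text{ with }\operatorname{dist}(y,b')\le|z(y)|/\sigma_w. \tag{14}
$$
To see this, follow the field $-Dz^\top(DzDz^\top)^{-1}z(y)$ from $y$ for unit time.

Second, call $b\in\Gamma$ *central* if $\delta_v(o_v,b)\le\rho_v/2$ for all $v>w$. By (11), the geodesic ball of radius $c\ell_{w+1}$ about a central point lies in $W$. On this ball, Lemma 3 and (11) show that $Dz_v$ is $C/\ell_v$-Lipschitz and that
$$
\nabla_MT=2\sum_{v>w}\ell_vJ_v^\top\xi_v
$$
is $C$-Lipschitz. Suppose that $b$ is central and that
$$
\nabla_M(h+T)(b)=\tau+\sum_{v>w}Dz_v(b)^\top\lambda_v,\qquad|\lambda_v|\le C\ell_v. \tag{15}
$$
If $b'\in\Gamma$ lies in the ball, then $z_v(b')=z_v(b)$ gives $|Dz_v(b)(b'-b)|\le C\operatorname{dist}(b,b')^2/\ell_v$. Consequently,
$$
(h+T)(b')=(h+T)(b)+\langle\tau,b'-b\rangle+O\big(\operatorname{dist}(b,b')^2\big). \tag{16}
$$

*Step 4: Induction on the level.* Let $\mu_w$ be the infimum of $(h+T)(b)$ over all patches of level $w$ and all points $b$ of those patches. We prove the following claim for $w=s,\dots,0$.

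> We have $\mu_w\le\min h+C\gamma$. Moreover, if a point $b$ of a patch of level $w$ satisfies $(h+T)(b)\le\mu_w+\ell_w^2$, then $b$ is central and (15) holds with $|\tau|\le C\ell_w$.

For $w=s$, we have $\mu_s=\min h$. A geodesic step of length $\ell_s$ against the gradient gives $|\nabla_Mh(b)|\le C\ell_s$, which proves the claim at this level.

Assume the claim at level $w\ge1$. Choose a patch of level $w$ and a point $b$ of it with $(h+T)(b)\le\mu_w+\varepsilon\ell_w^2$. Some child has its center within $\delta_w$-distance $\varepsilon$ of $b$. For this child, $|z_w(b)|\le C\varepsilon\ell_w$, and all the other equations hold exactly at $b$.

For small $\varepsilon$, the geodesic ball of radius $C\varepsilon\ell_w$ about $b$ lies in the domain of the child, by (11) and the centrality of $b$. By (14), the child contains a point $b'$ with $\operatorname{dist}(b,b')\le C\varepsilon\ell_w$. This point satisfies $|\xi_w(b')|\le C\varepsilon$. Applying (16) to the parent, we obtain
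$$
\mu_{w-1}\le\mu_w+C\varepsilon\ell_w^2. \tag{17}
$$
Since $\ell_w^2\le\gamma$, this proves the first assertion at level $w-1$. It also shows that this level is nonempty.

Now let $\Gamma'$ be any patch of level $w-1$, with offset function $T'$. Let $b\in\Gamma'$ satisfy $(h+T')(b)\le\mu_{w-1}+\ell_{w-1}^2$, and let $T$ be the offset function of the parent. For small $\gamma$ we have $\ell_{w-1}^2\le\varepsilon\ell_w^2$, so (17) gives
$$
(h+T)(b)+\ell_w^2|\xi_w(b)|^2\le\mu_w+C\varepsilon\ell_w^2 .
$$
For small $\varepsilon$, the claim at level $w$ therefore applies to $b$ as a point of the parent. Since $(h+T)(b)\ge\mu_w$, we also have $|\xi_w(b)|^2\le C\varepsilon$. Thus $\delta_w(o_w,b)\le C\varepsilon^{1/2}\le\rho_w/2$, and $b$ is central in $\Gamma'$.

By (15) for the parent,
$$
\nabla_M(h+T')(b)=\omega+\sum_{v>w}Dz_v^\top\lambda_v,\qquad\omega:=\tau+2\ell_wJ_w^\top\xi_w,
$$
where $|\omega|\le C\ell_w$. Split $\omega\in T_bM$ into a part $\tau'$ tangent to $\Gamma'$ and a part normal to $\Gamma'$. By (13), the normal part equals $\sum_{v\ge w}Dz_v^\top\lambda'_v$ with $|\lambda'_v|\le C\ell_w\le C\ell_v$. Hence (15) holds for $\Gamma'$, with $\tau'$ in place of $\tau$.

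It remains to bound $\tau'$. If $w=1$, then $\Gamma'$ has dimension zero and $\tau'=0$. Suppose that $w\ge2$ and $\tau'\ne0$, and put $\ell:=\ell_{w-1}$. Let $y$ be the endpoint of the geodesic of length $\ell$ that leaves $b$ in the direction $-\tau'$. Since $\tau'$ is tangent to $\Gamma'$, the equations of $\Gamma'$ have residual $O(\ell^2/\ell_w)$ at $y$. Because $b$ is central and $\ell/\ell_w\to0$, (14) gives $b'\in\Gamma'$ with
$$
b'-b=-\ell\,\tau'/|\tau'|+O(\ell^2/\ell_w).
$$
By (16), for small $\gamma$,
$$
\mu_{w-1}\le(h+T')(b')\le\mu_{w-1}+\ell^2-\tfrac12\ell|\tau'|+C\ell^2 .
$$
Thus $|\tau'|\le C\ell_{w-1}$, and the induction is complete.

*Step 5: Conclusion.* Only finitely many smallness conditions were imposed on $\varepsilon$, and they depend on $h$ only through $H$. Fix $\varepsilon$ accordingly. At a minimizing pair, the claim at level $0$ gives the first inequality in (12), as well as (15) with $\tau=0$. Hence
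$$
\nabla_Mh(b)=\sum_{v=1}^sJ_v^\top\big(P_v^\top\lambda_v-2\ell_v\xi_v\big),
$$
where the $v$-th parenthesis has norm at most $C\ell_v$. By Lemma 3(b) and (3),
$$
|L_{f_i}h(b)|\le C\sum_{v=1}^s\ell_v^2/r_v=Cs\gamma .\qquad∎
$$

**Lemma 5.** For all sufficiently small $\gamma$, there is a polytopic barrier $1-p$ with at most $C\gamma^{-Q}$ pieces such that $(1-C\gamma)q\le p\le q$ and
$$
|\langle a,f_i(x)\rangle|\le C\gamma,\qquad|a-\nabla q(x)|\le C\gamma^{1/2} \tag{18}
$$
for every $x\in M$, every vector $a$ active at $x$, and every $i$.

*Proof.* Let $\psi:\mathbb R\to\mathbb R$ be smooth, strictly decreasing, and equal to $-\log$ on $[1/2,\infty)$. For $x,b\in M$, define
$$
h_x(b):=\psi(\langle\nabla q(b),x\rangle).
$$
The functions $h_x$ are uniformly bounded in $C^2(M)$, and $\min h_x=h_x(x)=0$. Take the pairs of Lemma 4 and set $a_j:=e^{-t_j}\nabla q(b_j)$, discarding repetitions. Then $p\le q$.

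Fix $x\in M$. Whenever $\langle\nabla q(b_j),x\rangle\ge1/2$, we have
$$
\langle a_j,x\rangle=e^{-h_x(b_j)-t_j}.
$$
By (12), this formula applies to every index minimizing $h_x(b_j)+t_j$. Hence $p(x)\ge e^{-C\gamma}>1/2$. The formula therefore applies to every active index too, and every active index is a minimizer.

Let $j$ be active, and put $b:=b_j$. By (12) and (4), $t_j\le C\gamma$ and $|x-b|^2\le C\gamma$. This gives the second bound in (18). Using the tangency of $f_i$ and $\nabla^2q(b)b=0$, we find
$$
\begin{aligned}
\langle\nabla q(b),f_i(x)\rangle&=\langle\nabla q(b)-\nabla q(x),f_i(x)\rangle\\
&=-\langle\nabla^2q(b)f_i(b),x\rangle+O(|x-b|^2)\\
&=\langle\nabla q(b),x\rangle\,L_{f_i}h_x(b)+O(\gamma).
\end{aligned}
$$
The first bound in (18) now follows from (12). ∎

## VI. An Optimal Safe Control Law That Attains the Bound

### A. The Quadratic Program

We now use the barrier of Lemma 5 in the design of [1].

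**Theorem 2.** Consider (1) under Assumptions 1, 2, and 5. For every sufficiently large $N$, there are a polytopic barrier $B$ with at most $N$ pieces and a map $\widetilde{\mathcal U}:\mathbb R^n\rightrightarrows\mathbb R^m$ such that:

1. $B$ is a strictly feasible CBF;
2. $\widetilde{\mathcal U}$ is outer and lower semicontinuous with nonempty polyhedral values, and $g(x,u)\le0$ whenever $u\in\widetilde{\mathcal U}(x)$ and $0\le B(x)\le\beta$, for a constant $\beta>0$;
3. the law
$$
\kappa^*(x):=\operatorname{argmin}\big\{\tfrac12|u|^2:u\in\widetilde{\mathcal U}(x)\big\}
$$
is continuous, enforces $B$, and satisfies $\sup_x|\kappa^*(x)|\le CN^{-1/Q}$.

Consequently, under Assumptions 1–5, for all sufficiently large $N$,
$$
cN^{-1/Q}\le\mathcal E(N)\le CN^{-1/Q}. \tag{19}
$$

*Proof.* Choose $\gamma=(C/N)^{1/Q}$, so that the barrier $B=1-p$ of Lemma 5 has at most $N$ pieces. Multiplying $G^\top\nabla q/|G^\top\nabla q|^2$ by a cutoff gives a continuous, compactly supported map $\chi$ such that $\langle\nabla q,G\chi\rangle=1$ on a neighborhood of $M$. For a small constant $\beta>0$ and all small $\gamma$, this neighborhood contains
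$$
S:=\{1-\beta\le p\le1\}.
$$

Let $x\in S$, and let $a$ be active at $x$. By (18) and homogeneity, $\langle a,G(x)\chi(x)\rangle\ge1/2$ and $|\langle a,f_i(x)\rangle|\le C\gamma$. Thus, for a large constant $C_0$, the law $\kappa_0:=C_0\gamma\chi$ satisfies
$$
\langle a,f_i(x)+G(x)\kappa_0(x)\rangle>0. \tag{20}
$$
Since $-\partial_CB(x)$ is the convex hull of the active vectors, $g(x,\kappa_0(x))<0$ on $S$. This proves item 1.

Define
$$
R_j(x):=p(x)-\langle a_j,x\rangle+\max\{0,\ p(x)-1,\ 1-\beta-p(x)\},
$$
$$
\widetilde{\mathcal U}(x):=\big\{u:\langle a_j,f_i(x)+G(x)u\rangle\ge-\Lambda R_j(x)\ \ \forall i,j\big\}.
$$
The function $R_j\ge0$ vanishes exactly when $x\in S$ and $a_j$ is active at $x$. The continuous function $\langle a_j,f_i+G\kappa_0\rangle$ is positive on that zero set by (20). It grows at most linearly, whereas $R_j\ge q/2-1$. Hence, for a large $\Lambda$ that may depend on $N$, the input $\kappa_0(x)$ satisfies every constraint strictly at every $x$.

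The graph of $\widetilde{\mathcal U}$ is closed. If $u\in\widetilde{\mathcal U}(x)$ and $t\in(0,1]$, then $(1-t)u+t\kappa_0(x)$ is feasible at all states near $x$. This gives lower semicontinuity. On $S$, the constraints with active $j$ give $g(x,u)\le0$. This proves item 2.

Next, $|\kappa^*|\le|\kappa_0|\le C\gamma$. If $x_l\to x$, every limit point of $\kappa^*(x_l)$ is feasible at $x$. By lower semicontinuity, its norm is at most $|\kappa^*(x)|$. The minimizer is unique, so $\kappa^*$ is continuous.

Along a closed-loop solution, $p(x(t))$ is locally absolutely continuous. At almost every $t$, its derivative equals $\langle a,\dot x(t)\rangle$ for any active $a$. This derivative is nonnegative while $x(t)\in S$, so the solution cannot pass from $\{p\ge1\}$ to $\{p<1\}$. This proves item 3, and (19) follows together with Theorem 1. ∎

### B. Worst-Case Exponents and Switched Rotations

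For $k\ge2$, let $W_k(v)$ be the dimension of the degree-$v$ part of the free Lie algebra on $k$ generators [16]. Let $Q_{k,n}$ be the exponent of the profile
$$
n_w=\min\Big\{d,\ \sum_{v\le w}W_k(v)\Big\}.
$$
For $k=2$, the numbers $W_2(v)$ are $2,1,2,3,\dots$, which gives the following values.

| $n$ | 3 | 4 | 5 | 6 | 9 |
|---|---|---|---|---|---|
| $Q_{2,n}$ | $2$ | $8/3$ | $49/15$ | $58/15$ | $586/105$ |
| uniform grid | $2$ | $3$ | $4$ | $5$ | $8$ |

**Corollary 1.** Let $k\ge2$, and suppose Assumption 1 holds. Every system with modes $\pm f_1,\dots,\pm f_k$ that satisfies Assumption 2 has $\mathcal E(N)=O(N^{-1/Q_{k,n}})$. For some such system, $\mathcal E(N)\ge cN^{-1/Q_{k,n}}$. For fixed $k$, $Q_{k,n}=n/2+O(n/\log n)$.

*Proof.* The space $\Delta_w(x)$ is a linear image of the part of degree at most $w$ of the free Lie algebra. Thus Assumption 5 holds, and Theorem 2 gives the upper bound.

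Let $s$ be the first index with $n_s=d$. Take the quotient of the free nilpotent Lie algebra of step $s$ by a subspace of its top layer, chosen so that the quotient has dimension $d$. The generators define left-invariant fields on the corresponding group, with $\dim\Delta_w=n_w$. Transfer these fields to a chart of $M$, multiply them by a cutoff equal to one near a point, and extend them homogeneously. With $G=I$, Theorem 1 applies.

Finally, let $w_l$ be the least $w$ with $n_w\ge l$. Then
$$
Q_{k,n}=\frac d2+\frac12\sum_{l=1}^d\frac1{2w_l-1}.
$$
Since $W_k(v)\le k^v$, we have $w_l\ge\log_kl-1$, and the last assertion follows. ∎

A *polyhedral Lyapunov function* is a maximum of finitely many linear functions that is positive away from the origin and nonincreasing along all solutions.

**Corollary 2.** Let $A_1,\dots,A_k$ be skew-symmetric. Suppose that the brackets of the fields $A_ix$ span the tangent space of the unit sphere at some point. Let $Q$ be the exponent of the profile $n_w=\max_x\dim\Delta_w(x)$. As $\gamma\downarrow0$, the least number of pieces of a polyhedral Lyapunov function for
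$$
\dot x\in\operatorname{co}\{(A_1-\gamma I)x,\dots,(A_k-\gamma I)x\} \tag{21}
$$
is $\Theta(\gamma^{-Q})$.

*Proof.* Take $q(x)=|x|$ and $f_i(x)=A_ix$, so that Remark 1 applies. Lemma 5, used with a small constant multiple of $\gamma$, gives $p$ with $O(\gamma^{-Q})$ pieces such that $\langle a,A_ix\rangle<\gamma p(x)$ for $x\ne0$ and active $a$. This $p$ decreases along (21).

Conversely, let $p$ be a polyhedral Lyapunov function with $N$ pieces, scaled so that $\max_Mp=1$. Then $p\le q$ and $p$ is 1-Lipschitz. We check the remaining inequality in (5).

The closure of the semigroup generated by the matrices $e^{tA_i}$, $t\ge0$, is a compact subsemigroup of $SO(n)$, and hence a closed subgroup. By the bracket condition, this subgroup has an open orbit in $M$. The orbit is also compact, so it equals $M$. By compactness, there is $T_0$ such that the undamped system can go from any $x\in M$ to within $1/10$ of any $y\in M$ in time at most $T_0$.

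Choose $y$ with $p(y)=1$. Along the undamped system, $p$ grows by a factor of at most $e^{\gamma t}$ in time $t$. Thus $9/10\le e^{\gamma T_0}p(x)$, and $p\ge q/2$ for small $\gamma$.

Finally, $L_{f_i}\phi\le\gamma$ almost everywhere and $\int_ML_{f_i}\phi=0$. Hence $\|L_{f_i}\phi\|_M\le C\gamma$, and Lemma 2 gives $N\ge c\gamma^{-Q}$. ∎

**Example 1.** Let the obstacle be the unit ball, and let $G=I$. Identify $\mathbb R^4$ with the quaternions, and take the modes $f_1(x)=\mathbf ix$ and $f_2(x)=\mathbf jx$. Their bracket is a nonzero multiple of $\mathbf kx$. The profile is $(2,3)$ and $Q=8/3$, so
$$
\mathcal E(N)=\Theta(N^{-3/8}).
$$
The smallest polyhedral Lyapunov function of (21) has $\Theta(\gamma^{-8/3})$ pieces. If $\mathbf kx$ is added as a third mode, these orders become $N^{-1/3}$ and $\gamma^{-3}$.

In $\mathbb R^5$, take
$$
A_1x=(-x_2,x_1,-x_4,x_3,0),\qquad A_2x=(-x_3,0,x_1,-x_5,x_4).
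$$
With matrix commutators,
$$
A_1e_1=e_2,\quad A_2e_1=e_3,\quad[A_1,A_2]e_1=e_4,\quad[A_2,[A_1,A_2]]e_1=e_2+2e_5 .
$$
Two modes cannot give larger ranks, so the profile is $(2,3,4)$ and $\mathcal E(N)=\Theta(N^{-15/49})$. Here the ranks are not constant, since $A_1e_5=0$.

## VII. Conclusion

For balanced, bracket-generating modes tangent to a smooth, positively curved obstacle, with the maximal bracket ranks attained at a common point, the least effort of an $N$-piece polytopic barrier has order $N^{-1/Q}$. The optimization-based design of [1] attains this order when the facets are adapted to the brackets. No other choice of facets, cost, or safe input map improves it. The constants depend on the system and the dimension. The lower bound concerns minima of affine functions, and we do not know whether general max–min combinations have the same exponent.

## Appendix

**Lemma A.1** (Commutators of flows [15]; see also [11], [12]). Let $Y$ be a bracket of length $w$ of smooth vector fields $f_1,\dots,f_k$ on a compact submanifold $M\subset\mathbb R^n$. There are compositions $\Psi_r^+$ and $\Psi_r^-$ of maps $e^{\pm rf_i}$, with a pattern that does not depend on $r$, such that
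$$
\sup_{x\in M}\big|\Psi_r^\pm(x)-e^{\pm r^wY}x\big|\le Cr^{w+1}\qquad\forall r\in(0,1].
$$

**Theorem A.2** (Scaling charts [13, Theorems 1.3 and 4.1]; see also [12], [14]). Let $Z_1,\dots,Z_L$ be smooth vector fields that span every tangent space of a compact $d$-dimensional Riemannian manifold $M$. Suppose that $[Z_i,Z_j]=\sum_lc_{ij}^lZ_l$ with smooth coefficients. Given $o\in M$, number the fields so that $|Z_1(o)\wedge\dots\wedge Z_d(o)|$ is maximal among all $d$-tuples. Then there is a $C^2$ diffeomorphism $\Phi$ from the open unit ball of $\mathbb R^d$ onto an open subset of $M$, with $\Phi(0)=o$, such that:

- each pullback $\Phi^*Z_j$ has $C^1$ norm at most $C$;
- at every point, the matrix with columns $\Phi^*Z_1,\dots,\Phi^*Z_d$ has an inverse of norm at most $C$.

For fixed $M$ and $L$, the constant $C$ is independent of $o$. It is also uniform as the $Z_j$ and the $c_{ij}^l$ range over bounded subsets of $C^\infty$.

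## References

[1] M. Ghanbarpour, A. Isaly, R. G. Sanfelice, and W. E. Dixon, "Optimal safety for constrained differential inclusions using nonsmooth control barrier functions," arXiv:2211.12691, 2022.

[2] P. Glotfelter, J. Cortés, and M. Egerstedt, "Nonsmooth barrier functions with applications to multi-robot systems," *IEEE Control Systems Letters*, vol. 1, 2017.

[3] A. Thirugnanam, J. Zeng, and K. Sreenath, "Safety-critical control and planning for obstacle avoidance between polytopes with control barrier functions," arXiv:2109.12313, 2021.

[4] A. P. Molchanov and Ye. S. Pyatnitskiy, "Criteria of asymptotic stability of differential and difference inclusions encountered in control theory," *Systems & Control Letters*, vol. 13, 1989.

[5] F. Blanchini, "Nonquadratic Lyapunov functions for robust control," *Automatica*, vol. 31, 1995.

[6] B. Houska, M. A. Müller, and M. E. Villanueva, "Polyhedral control design: Theory and methods," arXiv:2412.13082, 2024.

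[7] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," *Nonlinear Analysis: Hybrid Systems*, vol. 21, 2016.

[8] N. Guglielmi, L. Laglia, and V. Protasov, "Polytope Lyapunov functions for stable and for stabilizable LSS," *Foundations of Computational Mathematics*, vol. 17, 2017.

[9] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, 1974.

[10] E. M. Bronshteyn and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Mathematical Journal*, vol. 16, 1975.

[11] L. Hörmander, "Hypoelliptic second order differential equations," *Acta Mathematica*, vol. 119, 1967.

[12] A. Nagel, E. M. Stein, and S. Wainger, "Balls and metrics defined by vector fields I: Basic properties," *Acta Mathematica*, vol. 155, 1985.

[13] B. Street, "Multi-parameter Carnot–Carathéodory balls and the theorem of Frobenius," *Revista Matemática Iberoamericana*, vol. 27, 2011; arXiv:0901.2910.

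[14] B. Stovall and B. Street, "Coordinates adapted to vector fields: Canonical coordinates," *Geometric and Functional Analysis*, vol. 28, 2018.

[15] M. Mauhart and P. W. Michor, "Commutators of flows and fields," *Archivum Mathematicum (Brno)*, vol. 28, 1992.

[16] C. Reutenauer, *Free Lie Algebras*. Oxford University Press, 1993.
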